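# TWO-SIDED DIMENSION-FREE BOUNDS FOR THE UNIFORM RANDOM ERROR OF KERNEL ESTIMATORS ON SPHERES

Claude

*Autonomous unpublished manuscript*

Let $S$ be the unit sphere of $\mathbb R^s$, $s\ge3$, with uniform probability measure $\mu$. Given a sample $X_1,\dots,X_n$, $n\ge 2$, with density $f$, and a bounded Borel function $K$ on $[-1,1]$, put

$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK(\langle x,X_i\rangle),\qquad Z=\sup_{x\in S}|\widetilde f_n(x)-E\widetilde f_n(x)|.$$

Bertrand-Retali and Ait-Hennani [3] showed that the estimator built on caps of radius $h_n\to0$ converges uniformly for all continuous $f$ exactly when $h_n^{1-s}=o(n/\log n)$. Under further hypotheses they found the same condition for dilations of one positive kernel. Behind these results lies a general question: how large is $Z$ for a given kernel?

We answer it, for $f$ bounded above and away from zero, and for every kernel of polynomial resolution. This means that $K$ is nearly a step function whose steps are not shorter than $n^{-\kappa}$. The kernel may change sign and oscillate, and need not have a bandwidth. The mean of $Z$ is equivalent to the value of a variational problem in one variable, whose constraints involve only spherical caps. *The constants depend only on $\kappa$ and on the bounds for $f$, and not on $K$, $n$ or $s$.* This is proved in parts A–C. Part D derives, in fixed dimension, an explicit necessary and sufficient condition for the uniform convergence of any sequence of such estimators. Part E shows that the main theorem fails on the circle, and that some restriction on the resolution is needed.

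For dilations of a fixed kernel in fixed dimension, exact rates are known under Vapnik–Chervonenkis conditions [4]. Finite-sample bounds which are sharp up to a logarithm are in [5], and upper bounds for Riemann integrable kernels are in [11]. The structure theorems for general empirical processes of Bednorz and Martynek (see [10]) and of Park and Pham [8] assert that good decompositions and covers exist, but do not evaluate them for a given class.

The closest work we know is that of Montanari and Zhou [7], on projections of Gaussian samples with $n$ proportional to $s$. Their outer bound uses relative entropy and their inner bound uses second moments. The two agree up to a logarithm for centred laws whose $\chi^2$ and Kullback–Leibler divergences are comparable. Our upper bound is akin to theirs and to the information bounds of [1]. The main new result is the matching lower bound.

2020 *Mathematics Subject Classification*: 62G07, 62G20, 60E15.

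*Key words and phrases*: kernel estimator, spherical cap, empirical process, relative entropy, high dimension.

**A. The entropy criterion.** Fix a pole $e$ and write $r=\langle e,y\rangle=\cos\theta$. Functions on $[-1,1]$ are identified with *zonal* functions on $S$, that is, functions of $r$. A measure is zonal if it is invariant under the rotations fixing $e$. Integrals are taken with respect to $\mu$ unless another measure is shown. In parts A–C, the letters $C,c$ denote positive absolute constants. The suprema below are universally measurable, and points which nearly attain them are chosen in a universally measurable way.

Let $B_{x,h}$ be the cap with pole $x$ and angular radius $h$. Set

$$A_h\nu(x)=\frac{\nu(B_{x,h})}{\mu(B_{x,h})},\qquad \Lambda(h)=\log\frac1{\mu(B_{x,h})},\qquad \operatorname{Ent}\rho=\int\rho\log\rho .$$

Thus $A_h\nu$ is the mean of the cap estimator for a sample of law $\nu$. The operators $A_h$ also act on functions. They are symmetric, commute, and do not increase Ent. The usual estimates for the area of a cap give

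$$s/4\le\Lambda(h)\le s\log(\pi/h)\qquad(0<h\le\pi/4).\tag{1}$$

We call a zonal probability measure $\nu$ *admissible* if

$$n\operatorname{Ent}(A_h\nu)\le\Lambda(h)\qquad\text{for all }0<h\le\pi/4.$$

These measures form a convex set containing $\mu$. Define

$$\Gamma_n(K)=\sup_{\nu\text{ admissible}}\Big|\int K\,d\nu-\int K\,d\mu\Big|,\qquad R_n(K,f)=EZ,\qquad R_n(K)=R_n(K,1).$$

We say that $K$ has *resolution* $N\ge1$ if there is a step function $K'$ of $\theta\in[0,\pi]$, all of whose steps have length at least $1/N$, with

$$\sup|K-K'|\le(\sup K-\inf K)/n.$$

For example, a cap of radius $h\le1$ has resolution $1/h$. The kernel $e^{\lambda r}$, $\lambda\ge1$, has resolution $2n\lambda$. By Bernstein's inequality, every polynomial of degree $\ell\ge1$ has resolution $n\ell$.

**Theorem 1.** *Let $s\ge3$, $n\ge2$, and let $K$ be bounded and Borel.*

(i) *$R_n(K)\le2\Gamma_n(K)$. If $f=1$, then $P[Z>(1+4u/s)\Gamma_n(K)]\le2e^{-u}$ for all $u\ge0$.*

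(ii) *If $K$ has resolution $N$, then*

$$\Gamma_n(K)\le CD^2R_n(K),\qquad\text{where }D=1+\frac1s\log\Big(1+\frac{\log N}{\log n}\Big).$$

(iii) *If $0\le\alpha\le f\le\alpha'$, then $\frac12\alpha^2R_n(K)\le R_n(K,f)\le2\alpha'^2R_n(K)$.*

When $N\le n^\kappa$, we have $D\le1+\log(1+\kappa)$. For such kernels, $R_n(K_n)\to0$ if and only if $\Gamma_n(K_n)\to0$, however the dimension varies with $n$. For $f=1$, (i) and (ii) also give the concentration bound $P[Z>CD^2u\,EZ]\le2e^{-us}$, $u\ge1$.

*Proof of* (i). Take $f=1$, and condition on an event of probability at least $e^{-u}$. Let $x^*\in S$ be a function of the sample and $I$ an independent uniform index. Let $\nu$ be the zonal measure under which $r$ is distributed as $\langle x^*,X_I\rangle$. If $x'$ is drawn uniformly in $B_{x^*,h}$, then $A_h\nu$ corresponds in the same way to $\langle x',X_I\rangle$.

The density of $(x',X_1,\dots,X_n)$ is at most $e^{\Lambda(h)+u}$. By the chain rule and superadditivity of relative entropy,

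$$\sum_i\mathrm{KL}\big(\mathcal L(x',X_i)\,\|\,\mathcal L(x')\otimes\mu\big)\le\Lambda(h)+u.$$

Data processing and convexity give $n\operatorname{Ent}(A_h\nu)\le\Lambda(h)+u$. By (1), the measure $\mu+(\nu-\mu)/(1+4u/s)$ is therefore admissible.

Let $x^*$ nearly attain $Z^\pm=\sup_x\pm(\widetilde f_n(x)-\int K)$. It follows that the conditional mean of $Z^\pm$, on any event of probability at least $e^{-u}$, is at most $(1+4u/s)\Gamma_n(K)$. Since $Z^\pm\ge0$ and $Z=\max(Z^+,Z^-)$, both assertions follow. ∎

*Proof of* (iii). Let $\widetilde f_n'$ be built from an independent sample $(X_i')$, and put $T(f)=E\sup|\widetilde f_n-\widetilde f_n'|$. Then $R_n(K,f)\le T(f)\le2R_n(K,f)$. If a density $g$ satisfies $g\ge\alpha f$, then $g\otimes g$ is a mixture of $f\otimes f$, with weight $\alpha^2$, and of a symmetric law. Realize each pair $(X_i,X_i')$ through this mixture, and take the conditional expectation given the pairs of law $f\otimes f$. Jensen's inequality yields $T(g)\ge\alpha^2T(f)$. Apply this to $f\ge\alpha\cdot1$ and to $1\ge f/\alpha'$. ∎

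**B. Four inequalities.** Put

$$b(r)=\frac s2\log\frac1{1-r^2},$$

and let $U$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^{s-1}$. The variables $r^2$ and $U^2$ have beta laws with parameters $(\frac12,\frac{s-1}2)$ and $(\frac12,\frac{s-2}2)$. Evaluating the beta integrals gives, for all $s\ge3$,

$$\int e^{b/2}\le C,\qquad Ee^{b(U)/4}\le C.\tag{2}$$

A uniform point $z$ of $B_{y,h}$ satisfies

$$r(z)=r(y)\cos\omega+U\sqrt{1-r(y)^2}\,\sin\omega,\tag{3}$$

with $\omega\in[0,h]$ independent of $U$. We also use the entropy inequality, valid for probability densities $\rho$:

$$\int g\rho\le\operatorname{Ent}\rho+\log\int e^g.\tag{4}$$

1. *The values of the kernel.*

**Lemma 1.** *If $\int K=0$ and $R=R_n(K)$, then $\sup|K|\le nR$ and*

$$|K(r)|\le32R\max(1,\,n/s,\,nr^2).$$

*Proof.* By Jensen's inequality, $jR_j(K)$ is nondecreasing in $j$. As $R_1(K)=\sup|K|$, we get the first bound. It implies the second when $M=\min(n,s,r^{-2})<8$.

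Otherwise let $j=[M/8]$, and let $G$ be the Gram matrix of $X_1,\dots,X_j$. The shortest solution in $\mathbb R^s$ of the equations $\langle x,X_i\rangle=r$, $i\le j$, has squared norm $r^2\sum_{i,i'}(G^{-1})_{ii'}$. The entry $(G^{-1})_{ii}$ is the inverse squared distance from $X_i$ to the span of the other points, so its mean is $(s-2)/(s-j-1)\le2$. The other entries have mean zero, by symmetry under changes of sign.

With probability at least $1/2$, the shortest solution thus has norm at most 1. Adding a vector orthogonal to $X_1,\dots,X_j$ gives a solution on $S$. Hence $nR\ge j|K(r)|/2\ge M|K(r)|/32$. ∎

2. *The mass near the poles.*

**Lemma 2.** *If $\nu$ is admissible and $L\ge0$, then*

$$\int_{\{b\ge16L\}}r^2\,d\nu\le C\Big(\frac1n+\frac{e^{-L}}s\Big).$$

*Proof.* Let $\beta=\max(s/2,16L)$, and define $h\le\pi/4$ by $\sin h=e^{-\beta/s}$. By (1), $\Lambda(h)\le4\beta$. We claim that

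$$b(r\cos h)\ge\tfrac14\min(b(r),\beta).$$

Write the minimum as $sv/2$. If $v\le1$, then $r^2\cos^2h\ge(1-1/e)^2v$. If $v\ge1$, then $1-r^2\cos^2h\le2e^{-v}$. The claim follows in both cases.

Let $g=\frac14b\,\mathbf 1_{\{b\ge4L\}}$. By (3), $|r(z)|\ge|r(y)|\cos h$ on at least half of $B_{y,h}$. So on $\{b\ge16L\}$ we have $A_hg\ge\min(b,\beta)/32\ge\beta r^2/32$. By (2), $\log\int e^g\le Ce^{-L}$. Now apply (4) with $\rho=A_h\nu$. ∎

3. *A family of quadratic forms.* Let $g^{(\ell)}$ be the spherical harmonic component of degree $\ell$ of $g$. For $0<a\le1$, set

$$Q_a(g)=\sum_{\ell\ge0}a^\ell\|g^{(\ell)}\|_2^2.$$

The Poisson operator $\mathcal P_a$ has kernel $(1-a^2)(1+a^2-2a\langle x,y\rangle)^{-s/2}$ and multiplies $g^{(\ell)}$ by $a^\ell$; we let $\mathcal P_1$ be the identity. Thus $Q_a(g)=\int g\,\mathcal P_ag=\|\mathcal P_{\sqrt a}\,g\|_2^2$.

Let $P_\ell$ be the Gegenbauer polynomial of $S$ with $P_\ell(1)=1$. For zonal $g$ and $t=\langle x,x'\rangle$, the Funk–Hecke formula gives

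$$\int g(\langle x,y\rangle)g(\langle x',y\rangle)\,d\mu(y)=\sum_\ell P_\ell(t)\|g^{(\ell)}\|_2^2.\tag{5}$$

Laplace's formula $P_\ell(t)=E(t+i\sqrt{1-t^2}\,U)^\ell$ gives

$$|P_\ell(t)|\le E\xi^\ell,\qquad\text{where }\xi\ge0\text{ is defined by }b(\xi)=b(t)+b(U).\tag{6}$$

These classical formulas can be found in [2].

**Lemma 3.** *Let $g$ and $\psi\ge0$ be bounded and zonal.*

(a) *If $|g|\le M\psi$, then $Q_a(g)\le2M\|g\|_1+M^2Q_a(\psi-1)$.*

(b) *If $a<1$, then $Q_a(g)\le(1-a)^{-s}\|g\|_1^2$.*

(c) *If $a<1$ and $g=0$ on $\{b>\beta\}$, then $Q_a(g)\le(1-a)^{-1}e^{\min(1,4a)\beta}\|g\|_1^2$.*

*Proof.* With $\mathcal P=\mathcal P_{\sqrt a}$, we have

$$Q_a(g)\le M\int|\mathcal Pg|\,\mathcal P\psi\le M\|g\|_1+MQ_a(g)^{1/2}Q_a(\psi-1)^{1/2},$$

which implies (a). The maximum of the Poisson kernel gives (b).

For (c), Minkowski's inequality allows us to replace $g$ by the uniform probability on one parallel $r$. Two independent points of this parallel have scalar product $t=r^2+(1-r^2)U$. Put $V=1+a^2-2aU$ and $\vartheta=\min(1,4a)$. Then $2a(1-U)\le\vartheta V$, so

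$$1+a^2-2at\ge V(1-\vartheta r^2)\ge V(1-r^2)^\vartheta.$$

Finally, $V\ge(1-a)^2$, and $(1-a^2)EV^{-(s-1)/2}=1$ because this is the integral of the Poisson kernel of $\mathbb R^{s-1}$. ∎

4. *From entropy to a quadratic bound.* The next lemma is the main tool. It turns entropy bounds on the *smoothed* density into a quadratic bound, at the price of removing a little mass *before* smoothing. Its proof adds complex noise, in the spirit of the Segal–Bargmann transform.

**Lemma 4.** *Let $\rho$ be a bounded admissible density and $1/64\le a<1$. There is a bounded zonal function $\varphi\ge0$ such that*

$$\int\rho\varphi+Q_a(\rho e^{-\varphi}-1)\le C\,b(a)/n.$$

*For $a=1$, the same holds with $C\operatorname{Ent}\rho$ on the right.*

*Proof.* We use the elementary inequality

$$v\log_+(v/2)+(\min(v,2)-1)^2\le C(v\log v-v+1),\qquad v\ge0.\tag{7}$$

It settles the case $a=1$, with $\varphi=\log_+(\rho/2)$.

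Let $a<1$ and $\tau=(1-a)/4$. Take $y$ uniform on $S$, take $\zeta$ independent and uniform in the unit ball of $\mathbb C^s$, and put $w=y+\tau\zeta$. Given $w$, the point $y$ is uniform on $B_w=\{y\in S:|y-w|\le\tau\}$. This set is a cap of radius less than $\pi/4$. By invariance under real rotations, its pole is uniform and independent of its radius.

The density of $w$ is $\mu(B_w)$ divided by the volume of a ball of radius $\tau$, and $|w|\le1+\tau$. Hence $E[1/\mu(B_w)]\le(1+1/\tau)^{2s}$. Put $v(w)=E[\rho(y)\mid w]$. Admissibility and Jensen's inequality give

$$H:=E[v\log v]\le\frac1nE\log\frac1{\mu(B_w)}\le\frac{2s}n\log\Big(1+\frac1\tau\Big)\le\frac{Cb(a)}n.$$

Define $\varphi(y)=E[\log_+(v(w)/2)\mid y]$. By (7), $\int\rho\varphi=E[v\log_+(v/2)]\le CH$.

Let $F=\sum F_\ell$ be a finite sum of real homogeneous harmonic polynomials, $F_\ell$ of degree $\ell$, extended to $\mathbb C^s$. The function $\log|F|$ is subharmonic on complex lines, and $e^{it}\zeta$ has the law of $\zeta$. Therefore $\log|F(y)|\le E[\log|F(w)|\mid y]$. Subtracting $\varphi(y)$ and applying Jensen's inequality to the exponential, we obtain

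$$\int\rho e^{-\varphi}|F|\le E\big[\rho(y)e^{-\log_+(v(w)/2)}|F(w)|\big]=E[\min(v,2)\,|F(w)|].\tag{8}$$

We next bound $E|F(w)|^2$. The monomials $\zeta^\alpha$ are orthogonal, with $E|\zeta^\alpha|^2=s!\,\alpha!/(s+|\alpha|)!$ ([9], §1.4). Derivatives of harmonic polynomials are harmonic, and $\int|\nabla F_\ell|^2=\ell(2\ell+s-2)\|F_\ell\|_2^2$. So Taylor's formula gives

$$E|F(w)|^2=\sum_\ell\|F_\ell\|_2^2\sum_{j=0}^\ell\tau^{2j}\binom\ell j\prod_{i=0}^{j-1}\frac{2(\ell-i)+s-2}{j-i+s}.$$

Each fraction is at most $2(\ell-i)/(j-i)$. The inner sum is thus at most

$$\sum_j\binom\ell j^2(2\tau^2)^j\le(1+\sqrt2\,\tau)^{2\ell}\le a^{-\ell}.$$

Take the supremum in (8) over all $F$ with $\sum a^{-\ell}\|F_\ell\|_2^2\le1$. By the Cauchy–Schwarz inequality and (7),

$$Q_a(\rho e^{-\varphi})\le E\min(v,2)^2\le1+CH.$$

Hence $Q_a(\rho e^{-\varphi}-1)=Q_a(\rho e^{-\varphi})-2\int\rho e^{-\varphi}+1\le CH+2\int\rho\varphi$. ∎

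**C. The lower bound.** We prove Theorem 1(ii). Throughout, $f=1$ and $R=R_n(K)$.

1. *Reductions.* Both $R_n$ and $\Gamma_n$ are seminorms which vanish on constants and are at most twice the uniform norm. By Lemma 1, $\sup|K-K'|\le2R$. We may therefore assume that $K$ is itself a step function with steps of length at least $1/N$, and that $\int K=0$.

Lemma 1 and Lemma 2 with $L=0$ give $\Gamma_n(K)\le C(1+n/s)R$. So we may also assume

$$n\ge C_1D^2s,$$

where $C_1$ is a large absolute constant. Put $L=\log(n/s)\ge1$ and $h=(nN)^{-4}$.

Call a density *regular* if it has the form $\rho=A_h\nu$ with $\nu$ admissible. Such a density is bounded and admissible, and $\operatorname{Ent}\rho\le Cs\log(nN)/n$. On $S_0=\{b\ge16L\}$ we have $r^2\ge1/s$, so Lemmas 1 and 2 give

$$\int_{S_0}\rho\le\frac{Cs}n,\qquad\int_{S_0}|r|\rho\le\frac{C\sqrt s}n,\qquad\int_{S_0}|K|\rho\le CR.\tag{9}$$

Let $J$ be the set where $\theta$ is within $2h$ of a jump of $K$. Then $\mu(J)\le C\sqrt s\,Nh\le(nN)^{-2}$. Inequality (4) with $g=\log(nN)\mathbf 1_J$ shows that

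$$\int_J\rho\le Cs/n.\tag{10}$$

2. *Truncation at all scales.* Let $\lambda_k=2^kb(1/64)$, and note that $cs\le\lambda_0\le s$. Let $m\ge1$ be the first index with $\lambda_m\ge s\log(nN)$. For $|t|<1$, let $k(t)$ be the first $k<m$ with $b(t)\le\lambda_k/2$, or $m$ if there is none. Then

$$\lambda_{k(t)}\le4b(t)\qquad\text{whenever }k(t)\ge1.\tag{11}$$

**Lemma 5.** *There are $\gamma_0,\dots,\gamma_m\in[0,1]$, with $\sum\gamma_k\le CD$, having the following property. For each regular $\rho$ and each zonal Borel set $J'\subset J$, there are a bounded zonal probability density $p=p_0$ and zonal functions $p_1,\dots,p_m$ such that*

$$e^{-\gamma_k\lambda_k}p\le p_k\le p,\qquad\int p\log(p/p_k)\le C\lambda_k/n,\tag{12}$$

$$\Big|\int Kp-\int_{S-J'}K\rho\Big|\le CDR,\qquad\Big|\int rp-\int_{S-J'}r\rho\Big|\le\frac{C(\sqrt s+D)}n,\tag{13}$$

$$\Big|\int rp\Big|\le C\sqrt{D/n},\qquad\sum_\ell|P_\ell(t)|\,\|p_{k(t)}^{(\ell)}\|_2^2\le\frac{CD(1+b(t))}n.\tag{14}$$

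*The last sum runs over $\ell\ge2$ if $k(t)=0$, and over $\ell\ge1$ otherwise.*

*Proof.* For $k<m$, define $a_k>0$ by $b(a_k)=\lambda_k$, so that $(1-a_k)^{-1}\le2e^{2\lambda_k/s}$. Put $a_m=1$. Lemma 4 provides functions $\varphi_k\ge0$ with

$$\int\rho\varphi_k+Q_{a_k}(\rho e^{-\varphi_k}-1)\le C\lambda_k/n\qquad(0\le k\le m).$$

We first cut $\varphi_k$ at a level $M_k$. Choose an absolute $c_0\in\,]0,1[$ so that $\lambda_k(1-a_k)^{-s}\le e^{\lambda_k/c_0}$ for $k<m$. Set

- $M_k=0$ if $k=0$ or $\lambda_k\le c_0L$;
- $M_k=\lambda_k/s+8L$ for the other $k<m$;
- $M_m=\infty$.

For $k<m$, every bounded zonal $g$ vanishing on $S_0$ satisfies

$$\min(1,\lambda_k/n)\,Q_{a_k}(g)\le2e^{2M_k}\|g\|_1^2.\tag{15}$$

This follows from Lemma 3(b) when $\lambda_k\le c_0L$, and from Lemma 3(c) with $\beta=16L$ otherwise. For $k=0$, note that $e^{4a_0\beta}=n/s$.

Put $\gamma_k=\min(1,M_k/\lambda_k)$. Over the indices with $c_0L<\lambda_k<s\log(nN)$, the terms $8L/\lambda_k$ have a bounded sum. There are at most $CsD$ such indices, since

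$$\log(nN)/L\le(1+\log s)(1+\log N/\log n).$$

Hence $\sum\gamma_k\le CD$.

Let $\Omega=S-(S_0\cup J')$, $\chi_k=\min(\varphi_k,M_k)$ and $\psi_k=\rho\mathbf 1_\Omega e^{-\chi_k}$. Then

$$\psi_k-\rho e^{-\varphi_k}=-\rho\mathbf 1_{S-\Omega}\,e^{-\varphi_k}+\rho\mathbf 1_\Omega(e^{-\chi_k}-e^{-\varphi_k}).$$

To the first term we apply Lemma 3(a), with (9) and (10). The second term vanishes for $k=m$. For $k<m$, its integral is at most $e^{-M_k}\min(1,C\lambda_k/n)$, and we apply (15). We obtain

$$Q_{a_k}(\psi_k-1)\le C\lambda_k/n.$$

The set $\{\chi_k>\lambda_k/64\}$ has $\rho$-mass at most $C/n$, and it is empty unless $\gamma_k>1/64$. So the union $V$ of these sets has $\rho$-mass at most $CD/n$. Define

$$g_k=\psi_k\mathbf 1_{S-V},\qquad p_k=g_k+1-\int g_0.$$

Then $g_0=\rho\mathbf 1_{\Omega-V}$ and $g_k=g_0e^{-\chi_k}$, with $\chi_k\le\gamma_k\lambda_k$ outside $V$. This gives (12), by the log-sum inequality. The bounds (13) follow from (9), the bound on the mass of $V$, and $\sup|K|\le nR$.

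For $j\ge k$ we have $\|g_k-\psi_j\|_1\le CD\lambda_j/n$, as we see by comparing both functions with $\rho$. Moreover $|g_k-\psi_k|\le\psi_k$ and $|g_k-\psi_j|\le e^{\lambda_j/64}\psi_j$. By Lemma 3(a),

$$Q_{a_k}(g_k-1)\le\frac{CD\lambda_k}n,\qquad Q_{a_j}(g_k-1)\le\frac{CD\lambda_j}n\,e^{\lambda_j/32}\quad(j>k).\tag{16}$$

Since $s(\int rp)^2=\|p^{(1)}\|_2^2\le64\,Q_{a_0}(g_0-1)$, the first part of (14) follows.

For the second part, let $k=k(t)$. By (6), it suffices to bound $E\sum_\ell\xi^\ell\|g_k^{(\ell)}\|_2^2$. For $k<j\le m$, (2) gives

$$P[\xi>a_{j-1}]\le P[b(U)>\lambda_j/4]\le Ce^{-\lambda_j/16}.$$

By (16), the event $\{\xi>a_k\}$ therefore contributes at most $(CD/n)\sum_j\lambda_je^{-\lambda_j/32}\le CD/n$.

If $k\ge1$, the event $\{\xi\le a_k\}$ contributes at most $CDb(t)/n$, by (16) and (11). If $k=0$, only degrees $\ell\ge2$ occur, so it contributes at most $(CDs/n)E\xi^2$. We conclude by noting that $sE\xi^2\le st^2+sEU^2\le2b(t)+2$. ∎

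3. *Removal of the first harmonic.* Degree one is missing from (14). We cancel it with a density whose effect on $K$ is already known.

Let $\Sigma=\sum X_i$ and $x^*=\Sigma/|\Sigma|$. As $E|\Sigma|^2=n$ and $E|\Sigma|^4\le2n^2$, Hölder's inequality gives $E|\Sigma|\ge\sqrt{n/2}$. By the proof of Theorem 1(i), with $u=0$, the law of $\langle x',X_I\rangle$ corresponds to a regular density $\rho^*$. By construction,

$$\Big|\int K\rho^*\Big|=|E\widetilde f_n(x')|\le R,\qquad\int r\rho^*\ge\frac{\cos h}{\sqrt{2n}}.$$

Apply Lemma 5 to $\rho^*$ with $J'$ empty. If $C_1$ is large, (13) shows that the resulting density $p^*$ satisfies

$$\Big|\int Kp^*\Big|\le CDR,\qquad\int rp^*\ge\frac1{4\sqrt n}.$$

Using $-x^*$ instead, we can have $\int rp^*\le-1/(4\sqrt n)$.

Now let $p_k$ come from any regular $\rho$ and any zonal Borel $J'\subset J$. Let $\delta>0$ be a small absolute constant. With the suitable sign for $p^*$, there are $\varepsilon,\varepsilon^*\ge0$ such that

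$$\varepsilon+\varepsilon^*=\delta/D,\qquad\varepsilon\int rp+\varepsilon^*\int rp^*=0.$$

By (14), $\varepsilon\ge c\delta D^{-3/2}$. Put

$$q_k=1+\varepsilon(p_k-1)+\varepsilon^*(p_k^*-1),\qquad q=q_0.$$

Then $q$ is a probability density with $q^{(1)}=0$. By convexity, (12) gives

$$0\le\log(q/q_k)\le\gamma_k\lambda_k,\qquad n\int q\log(q/q_k)\le C\delta\lambda_k/D.\tag{17}$$

Since $0\le\int q_k\le1$, (5) and (14) give, for $t=\langle x,x'\rangle$ and $k=k(t)$,

$$\int q_k(\langle x,y\rangle)q_k(\langle x',y\rangle)\,d\mu(y)\le1+\frac{C\delta^2(1+b(t))}n.\tag{18}$$

4. *The second moment.* We apply the classical truncated second moment method. Write $r_i=\langle x,X_i\rangle$ and $\sigma^2=n\int K^2q$. Let $\mathcal E_x$ be the event that all the following hold:

$$\sum_i\log\frac{q(r_i)}{q_k(r_i)}\le\frac{\lambda_k}{32}\qquad(1\le k\le m),$$

$$\Big|\sum_iK(r_i)-n\int Kq\Big|\le3\sigma,\qquad\sum_iK(r_i)^2\ge\sigma^2-3\sigma\sup|K|.$$

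Suppose for a moment that the sample has density $q(\langle x,\cdot\rangle)$. By (17), the $k$th sum of logarithms has mean at most $\lambda_k/64$ and variance at most $C\delta\gamma_k\lambda_k^2/D$. Chebyshev's inequality and $\sum\gamma_k\le CD$ show that $\mathcal E_x$ then has probability at least $1-C\delta-2/9\ge1/2$.

Return to the uniform sample, and set

$$W=\int\mathbf 1_{\mathcal E_x}\prod_{i=1}^nq(\langle x,X_i\rangle)\,d\mu(x).$$

We have just proved that $EW\ge1/2$. Write $EW^2$ as an integral over pairs $x,x'$, and take $t=\langle x,x'\rangle$, $k=k(t)$. If $k\ge1$, then on $\mathcal E_x\cap\mathcal E_{x'}$ we may replace $q$ by $q_k$ in both products at the cost of a factor $e^{\lambda_k/16}\le e^{b(t)/4}$. If $k=0$, no replacement is needed. By (18) and (2), for small $\delta$,

$$EW^2\le\int e^{b/4+C\delta^2(1+b)}\le C.$$

Hence $P[W>0]\ge(EW)^2/EW^2\ge c$.

Let $Y=\sup_x(\sum_iK(\langle x,X_i\rangle)^2)^{1/2}$. Khintchine's inequality and symmetrization give $EY\le CnR$. By Markov's inequality, there is thus a sample for which $W>0$, $Z\le CR$ and $Y\le CnR$ all hold. For this sample, some $\mathcal E_x$ is realized. Its last condition and $\sup|K|\le nR$ give $\sigma\le CnR$. The preceding condition then gives $|\int Kq|\le CR$.

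Now $\int Kq=\varepsilon\int Kp+\varepsilon^*\int Kp^*$, and the last term is at most $CR$ in absolute value. With (13), we conclude that

$$\Big|\int_{S-J'}K\rho\Big|\le CD^{3/2}R\tag{19}$$

for every regular $\rho$ and every zonal Borel $J'\subset J$.

5. *The jumps.* Let $\nu$ be admissible and $\rho=A_h\nu$. Apply (19) with $J'$ empty and with $J'=J\cap\{\pm K>0\}$. This gives

$$\Big|\int K\rho\Big|+\int_J|K|\rho\le CD^{3/2}R.$$

We claim that $|K-A_hK|\le5A_h(|K|\mathbf 1_J)$ at every point $y$. The left side vanishes unless $\theta=\theta(y)$ is within $h$ of a jump. In that case $B_{y,h}\subset J$ and $\sin\theta\ge c/N$. By (3), $r(z)-r(y)$ has the sign of $U$ unless $|U|\le CNh$, an event of probability at most $C\sqrt s\,Nh\le1/2$. So each side of the parallel through $y$ contains at least a quarter of the cap. On one of these sides, $K$ equals $K(y)$. Thus $|K(y)|\le4A_h|K|(y)$, and the claim follows.

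Integrating the claim with respect to $\nu$ gives $|\int K\,d\nu|\le CD^{3/2}R$. This completes the proof of Theorem 1. ∎

**D. A necessary and sufficient condition for uniform convergence.** Here the dimension is fixed, and $\widetilde f_n$ is built from a kernel $K_n$.

**Theorem 2.** *Fix $s\ge3$ and $\kappa>0$, and let $K_n$ be bounded Borel kernels of resolution $n^\kappa$. Then $\widetilde f_n$ converges uniformly to $f$ in probability, for every continuous density $f$, if and only if both of the following hold:*

(a) *$\sup_n\int|K_n|<\infty$, and $\int K_nP_\ell\to1$ for every $\ell\ge0$;*

(b) *for every $\varepsilon>0$,*

$$\int_{\{|K_n|>\varepsilon n/\log n\}}n^{|K_n|/(\varepsilon n)}\,d\mu=o\Big(\frac{\log n}n\Big).$$

*The convergence is then almost complete.*

For normalized caps of radius $h_n\to0$, condition (b) is exactly $h_n^{1-s}=o(n/\log n)$.

The operator $f\mapsto E\widetilde f_n$ has norm $\int|K_n|$ on continuous functions, and it multiplies harmonics of degree $\ell$ by $\int K_nP_\ell$. By the Banach–Steinhaus theorem, (a) is therefore equivalent to the uniform convergence of $E\widetilde f_n$ to $f$ for all continuous densities. Put $\eta=(\log n)/n$.

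*Proof of the "if" part.* Let $\Psi(v)=e^v-1-v$ and $\lambda>0$. Take $\varepsilon<1/\lambda$. Where $\eta|K_n|\le\varepsilon$, we have $\Psi(\lambda\eta|K_n|)\le\lambda^2\varepsilon\eta|K_n|$. Elsewhere (b) applies. As $\varepsilon$ is arbitrary,

$$\int\Psi(\lambda\eta|K_n|)=o(\eta)\qquad\text{for every }\lambda>0.\tag{20}$$

For large $n$, we have $|K_n|\ge\frac12\sup|K_n|$ on one step of $K_n'$, and this step has measure at least $n^{-O(1)}$. So (20) forces $\sup|K_n|=o(n)$. Hence $\sup|K_n-K_n'|\to0$, and $K_n'$ also satisfies (20).

Let $K_n^+$ and $K_n^-$ be the maximum and minimum of $K_n'$ over angular neighbourhoods of radius $n^{-\kappa-2}$. They satisfy (20) too, because the measure $\sin^{s-2}\theta\,d\theta$ is doubling. They differ on a set of measure $O(n^{-2})$, so $\int(K_n^+-K_n^-)\to0$. It is thus enough to control the estimators $\widetilde f_n^\pm$ built on them, at the $n^{O(1)}$ points of a net of mesh $n^{-\kappa-2}$. At each point, Chernoff's inequality gives

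$$P[|\widetilde f_n^\pm(x)-E\widetilde f_n^\pm(x)|>\alpha]\le2\exp\Big(-\lambda\alpha\log n+n\sup f\int\Psi(\lambda\eta|K_n^\pm|)\Big)=n^{-\lambda\alpha+o(1)}.$$

Taking $\lambda$ large proves almost complete convergence. ∎

*Proof of the "only if" part.* Take $f=1$. Then $\widetilde f_n-\widetilde f_n'$ is a sum of independent symmetric terms $Y_i$, and its uniform norm tends to zero in probability. We use two standard inequalities [6]. Lévy's inequality gives $P[\|Y_1\|>t]\le2P[\|\sum Y_i\|>t]$. Hoffmann-Jørgensen's gives $E\|\sum Y_i\|\le C(t+E\max\|Y_i\|)$ whenever $P[\|\sum Y_i\|>t]\le c$.

Fix $\varepsilon>0$ and let $n$ be large. By Lévy's inequality and rotation invariance, for each $y$ the points $y'$ with

$$\sup_x|K_n(\langle x,y\rangle)-K_n(\langle x,y'\rangle)|\le\varepsilon n$$

form a set of measure greater than $1/2$. Any two of these sets meet, so $\sup K_n-\inf K_n\le2\varepsilon n$. Hoffmann-Jørgensen's inequality now gives $R_n(K_n)\to0$. By Theorem 1(iii), $R_n(K_n,f)\to0$ for every continuous $f$, and (a) follows. By Theorem 1(ii), $\Gamma_n(K_n)\to0$.

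For bounded zonal $u\ge0$, let $H(u)=\int u\log(e+u)$. We claim that, for large $n$, the density $\rho=1+u-\int u$ is admissible whenever $H(u)\le\eta/4$. Indeed, $\operatorname{Ent}\rho\le H(u)+(\int u)^2\le\eta/2$, which suffices when $\Lambda(h)\ge\frac12\log n$. For the other $h$,

$$n\operatorname{Ent}(A_h\rho)\le n\int(A_hu)^2\le ne^{\Lambda(h)}\eta^2\le n^{3/2}\eta^2\to0,$$

while $\Lambda(h)\ge3/4$.

Apply the claim to $u\mathbf 1_{\{\pm K_n>0\}}/(1+4H(u)/\eta)$. For every bounded zonal $u\ge0$ we obtain

$$\int|K_n|u\le\delta_n(1+4H(u)/\eta),\qquad\text{where }\delta_n=2\Gamma_n(K_n)+\eta\Big|\int K_n\Big|\to0.$$

Take $v=\eta|K_n|/\varepsilon$, $u=e^v\mathbf 1_{\{v>1\}}$ and $T_n=\eta^{-1}\int uv$. Then $H(u)\le2\eta T_n$, so $\varepsilon T_n\le\delta_n(1+8T_n)$. Hence $T_n\to0$, which implies (b). ∎

**E. The hypotheses of Theorem 1.**

1. *The circle.* Let $s=2$ and $K=\cos n\theta$, a kernel of resolution $n^2$. Then $R_n(K)\le n^{-1/2}$. Here $\Lambda(h)=\log(\pi/h)$, and $A_h$ multiplies $K$ by $\sin(nh)/(nh)$. Treating $h\le n^{-1/2}$ and $h>n^{-1/2}$ separately, we see that $1+\frac12\sqrt{(\log n)/n}\,K$ is admissible. So $\Gamma_n(K)\ge\frac14\sqrt{\log n}\,R_n(K)$, and (ii) fails.

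2. *Unrestricted resolution.* For $n\ge s\ge3$, we construct a step function $K$ with

$$R_n(K)\le\frac sn,\qquad\Gamma_n(K)\ge\frac1{2(s+2)}.$$

Thus the factor $D^2$ cannot be replaced by a constant, even for fixed $s$. We do not claim that its order of growth is optimal.

We build bounded zonal densities $\rho_1,\dots,\rho_n$, carried by finite unions $E_i$ of closed intervals of $[-1,1]$, such that

$$\sup_{h\le\pi/4}\ \frac1{\Lambda(h)}\sum_i\operatorname{Ent}(A_h\rho_i)<s+2.\tag{21}$$

Start with $\rho_i=1$, and treat in turn each set $I$ of $s$ indices. Choose $h_0$ with $\sum_i\operatorname{Ent}\rho_i\le\Lambda(h_0)$. For $i\in I$, approximate $\rho_i$ weakly by a measure on finitely many interior points of $E_i$. Then spread each atom over a short interval inside $E_i$. This defines the new $\rho_i$ and $E_i$.

For $h\le h_0$, the sum in (21) is at most $(s+1)\Lambda(h)$, because $A_h\rho_i\le e^{\Lambda(h)}$. For $h\ge h_0$, the functions $A_h\rho_i$ change uniformly as little as we wish. So (21) is preserved.

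Almost surely, no $x\in S$ has $s$ of the products $\langle x,X_j\rangle$ in a given finite set. Indeed, $s-1$ such equations leave at most two choices of $x$, and the remaining sample point is independent of them. By compactness, we can take the intervals so short that the probability that some $x$ has $s$ products in $\bigcup_{i\in I}E_i$ is at most $2^{-n}/n$. We also require $\mu(E_i)\le n^{-2}$. Later steps only shrink these sets.

Finally, let $K$ be the indicator of $\bigcup_iE_i$, so that $\int K\le1/n$. With probability at least $1-1/n$ we have $\sup\widetilde f_n\le(s-1)/n$, whence $R_n(K)\le s/n$. By (21) and convexity, the density

$$1+\frac1{s+2}\Big(\frac1n\sum_i\rho_i-1\Big)$$

is admissible. Therefore $\Gamma_n(K)\ge(1-1/n)/(s+2)$.
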